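# Random Projections with All Marginal Norms: Beating the Monte Carlo Rate on Random Data with a Decaying Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal norms are known to reduce the variance of $k$ random projections by a factor that does not depend on $k$. We show that, used jointly, they can change the rate. We give an unbiased estimator of the Gram matrix that reads only the projections and the norms. On every data set it competes with the best linear correction of bounded gain, up to a term governed by the spectral tail. For $n$ independent centered Gaussian points in $\mathbb R^D$ with spectral tails at most those of $j^{-\alpha}$, where $\alpha>1$, $k\ge32$ and $n,D\ge64k$, its mean square error is $O(k^{-\alpha}+k^{-1}n^{1-\alpha}\log^\alpha n)$. This is minimax optimal among all oblivious linear projections and all decoders. Decoders that use only two norms per pair cannot beat order $1/k$ on this class.

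## 1 Introduction

Let $\mathbf A\in\mathbb R^{n\times D}$ have rows $u_1,\dots,u_n$, and suppose we want the Gram matrix $G=\mathbf A\mathbf A^{\mathsf T}$, with entries $a_{ij}=u_i^{\mathsf T}u_j$. Random projections [2] keep only $\mathbf B=\mathbf A\mathbf R/\sqrt k$, where $\mathbf R\in\mathbb R^{D\times k}$ is standard Gaussian. The projection is *oblivious*: each point is compressed without looking at the others.

Li, Hastie and Church [1] proposed also keeping the margins $m_i=\|u_i\|^2$. Their maximum likelihood estimator (MLE) lowers the asymptotic variance for $a_{ij}$ from $(m_im_j+a_{ij}^2)/k$ to

$$\frac1k\,\frac{(m_im_j-a_{ij}^2)^2}{m_im_j+a_{ij}^2}.\tag{1}$$

The rate is still $1/k$, and orthogonal points gain nothing.

That estimator consults two margins, although $n$ are stored. All points pass through the same $\mathbf R$, so every margin says something about how $\mathbf R$ distorts the others. This paper asks how much the $n$ margins are worth together.

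### 1.1 Our Results

We construct an unbiased estimator of $G$ and bound its error for every data matrix (Theorem 1).

For independent sub-Gaussian points that do not concentrate near a quadratic cone, the bound depends only on the spectrum of the second moment matrix $\Lambda$ (Theorem 2). Its two main terms are the tail of $\Lambda$ beyond about $k$ eigenvalues, and the tail of $\Lambda\otimes\Lambda$ beyond about $n$ eigenvalues. The estimator does not know $\Lambda$.

When $k\ge32$, $n,D\ge64k$ and no single eigenvalue carries almost all the trace, both terms are necessary in the minimax sense, up to constant factors in $k$, $n$ and the error (Theorem 4). This holds for every oblivious linear projection and every decoder.

For centered Gaussian points with eigenvalues $j^{-\alpha}$, $\alpha>1$, about $k(\log k)^{\alpha/(\alpha-1)}$ margins thus reduce the mean square error from $k^{-1}$ to $k^{-\alpha}$. In a large enough database of $N$ such points, $O((\log N/\epsilon)^{2/\alpha})$ projections give all inner products to additive error $\epsilon$, with probability $0.9$ (Section 3).

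Some condition on the data is needed for these gains. Lemma 1 shows that spectral decay alone does not suffice.

## 2 Random Projections Using All Marginal Norms

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $x\odot y=(xy^{\mathsf T}+yx^{\mathsf T})/2$. For positive semidefinite $X$, let $\tau_X(r)$ be the sum of its eigenvalues after the $\lfloor r\rfloor$ largest are removed. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Zero rows of $\mathbf A$ are discarded.

### 2.1 The Estimator

Split $\mathbf R=[\mathbf R_1,\mathbf R_2]$ into $k_1$ and $k_2$ columns. Put $\mathbf B_s=\mathbf A\mathbf R_s/\sqrt{k_s}$ and $S_s=\mathbf B_s\mathbf B_s^{\mathsf T}$. The errors of $S_2$ on the diagonal are known, and we use them to predict its other errors.

A *rule* is a linear map $\mathcal K$ from $\mathbb R^n$ to symmetric $n\times n$ matrices. It defines the unbiased estimator

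$$S_2+\mathcal K(m-\operatorname{diag}S_2).\tag{2}$$

For symmetric $H$, the variance of $\langle H,\mathbf R_2\mathbf R_2^{\mathsf T}/k_2\rangle$ is $2\|H\|^2/k_2$. So if $(\mathcal Ke)_{ij}=\sum_lw^{ij}_le_l$, the expected squared error of (2) is $V(\mathcal K,G)/k_2$, where

$$V(\mathcal K,G)=2\sum_{i,j}\Big\|u_i\odot u_j-\sum_lw_l^{ij}u_lu_l^{\mathsf T}\Big\|^2.\tag{3}$$

This depends on the points only through $G$. We say that $\mathcal K$ has *gain at most $L$* if

$$\|\mathcal Ke\|^2\le L^2\Big(\sum_lm_l\Big)\sum_l\frac{e_l^2}{m_l}\qquad\text{for all }e\in\mathbb R^n.\tag{4}$$

For unit vectors, (4) says that the root mean square correction is at most $L$ times the root mean square discrepancy. Let $V_L(G)$ be the minimum of (3) over such rules.

The best rule depends on the unknown $G$, so we learn one from the first block. **Let $\hat{\mathcal K}$ minimize $V(\mathcal K,S_1)$ subject to (4), and let $\hat G$ be (2) with this rule.** Any measurable choice of minimizer will do. Finding one is a convex quadratic problem under an operator norm constraint, of size polynomial in $n$ and $k$.

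Projecting the output of a rule, on both sides, onto the column space of $\mathbf B_1$ increases neither the objective nor the gain. We can and do therefore take

$$\hat G=\mathbf B_2\mathbf B_2^{\mathsf T}+\mathbf B_1M\mathbf B_1^{\mathsf T}\tag{5}$$

with a symmetric $k_1\times k_1$ matrix $M$. Once $\mathbf B_1M$ is formed, each entry costs $O(k)$ operations.

The next theorem, proved in Appendix A, makes no assumption on the data. In particular, the rank of $\mathbf A$ may far exceed $k$.

**Theorem 1.** *Let $k_1\ge16$, $1\le r\le k_1/4$ and $0\le L<\infty$. For every $\mathbf A$, the estimator $\hat G$ is unbiased and*

$$\big(k_2\,\mathrm E\|\hat G-G\|^2\big)^{1/2}\le\Big(1+C\sqrt{r/k_1}\Big)V_L(G)^{1/2}+C(1+L)\big(\operatorname{tr}G\cdot\tau_G(r)\big)^{1/2}.\tag{6}$$

*If $\operatorname{rank}G\le r$, this also holds for $L=\infty$, without the last term.*

To compare with [1], note that

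$$V_\infty(G)=2\sum_{i,j}\operatorname{dist}^2\big(u_i\odot u_j,\ \operatorname{span}\{u_lu_l^{\mathsf T}:l\le n\}\big).\tag{7}$$

If only $l=i,j$ are kept in the span, twice the squared distance is exactly $k$ times (1). The other margins enlarge the span. The price of learning to use them is the last term of (6), which is small when the spectral tail is.

### 2.2 Rates for Random Data

Now let the points be independent copies of a vector $u$, with $\Lambda=\mathrm E\,uu^{\mathsf T}$. Put $z=\Lambda^{-1/2}u$, regarded as a vector in the range of $\Lambda$. We call $u$ *$\theta$-regular* if, for all unit vectors $x$ and all symmetric $H$,

$$\mathrm E\exp\big(\theta(x^{\mathsf T}z)^2\big)\le2,\qquad\Pr\big(|z^{\mathsf T}Hz|\ge\theta\|H\|\big)\ge\theta.\tag{8}$$

Every centered Gaussian is regular with an absolute $\theta$. Indeed, $q=z^{\mathsf T}Hz$ satisfies $\mathrm Eq^2\ge2\|H\|^2$ and $\mathrm Eq^4\le81(\mathrm Eq^2)^2$, so the Paley–Zygmund inequality applies. By conditioning, the same argument covers any sub-Gaussian $z$ that has an independent Gaussian summand with covariance at least $cI$.

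Write $\tau=\tau_\Lambda$ and $\tau_2=\tau_{\Lambda\otimes\Lambda}$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Lambda$, then $\tau_2(p)$ is the sum of all products $\lambda_a\lambda_b$ except the $p$ largest. Let $\mathrm{MSE}=n^{-2}\,\mathrm E\|\hat G-G\|^2$. Appendix B proves the following.

**Theorem 2.** *For each $\theta>0$ there are $L,c,C$, depending only on $\theta$, with the following property. Let $k\ge32$ and $k_1=\lceil k/2\rceil$. For all $n$ and $D$, and all i.i.d. $\theta$-regular data,*

$$\mathrm{MSE}\le C\Phi,\qquad\Phi=\frac1k\Big[\tau(0)\,\tau(k/8)+\tau_2(cn)+e^{-cn}\tau(0)^2\Big].\tag{9}$$

The margin-free estimator has error of order $\tau(0)^2/k$. In the first term of (9), one factor of the trace has been replaced by a tail. The second term is the part of the distortion that $n$ margins are too few to measure.

The Gaussian case explains the gain. If $v$ is the projection of $u$, then $\mathrm E(u\mid v)=Fv$ for a matrix $F$ that depends on $\mathbf R$ and $\Lambda$. Hence

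$$\mathrm E(a_{12}\mid v_1,v_2)=v_1^{\mathsf T}F^{\mathsf T}Fv_2,\qquad\mathrm E(m_1\mid v_1)=v_1^{\mathsf T}F^{\mathsf T}Fv_1+\text{const}.$$

The margins therefore serve as training labels for the best bilinear decoder.

## 3 Some Uniform Tail Bounds

The matrix $M$ in (5) can be applied to points that played no part in computing it. Let $\hat a_{ij}$ denote the resulting estimates. The next result is proved in Appendix C.

**Theorem 3.** *Compute $M$ as in Theorem 2 from $n\ge8k$ independent $N(0,\Lambda)$ points. Let $N\ge2$ further independent points have the same law, and let $0<\delta<1$. With probability at least $1-\delta-e^{-n/100}$, all pairs $i\ne j$ of the further points satisfy*

$$|\hat a_{ij}-a_{ij}|\le C\sqrt{\Phi/\delta}\,\log(N/\delta).$$

Suppose $\lambda_j\le j^{-\alpha}$ with $\alpha>1$. The number of pairs with $ab\le x$ is of order $x\log x$, so the $s$th largest value of $(ab)^{-\alpha}$ is of order $(\log s/s)^\alpha$. Thus, for $r,p\ge2$,

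$$\tau(r)\le C_\alpha r^{1-\alpha},\qquad\tau_2(p)\le C_\alpha\,p^{1-\alpha}\log^\alpha p,\tag{10}$$

and both orders are exact when $\lambda_j=j^{-\alpha}$. With $n=\lceil8k(\log k)^{\alpha/(\alpha-1)}\rceil$ we get $\Phi\le C_\alpha k^{-\alpha}$.

Given a database of $N\ge3n$ such Gaussian points, compute $M$ separately on three disjoint subsets of size $n$. Each pair of points avoids at least one subset, and we decode the pair with that subset's matrix. By Theorem 3, for $0<\epsilon<1$,

$$k=\big\lceil C_\alpha(\log N/\epsilon)^{2/\alpha}\big\rceil\tag{11}$$

projections suffice to estimate every inner product within $\epsilon$, with probability at least $0.9$. Every squared distance is then within $2\epsilon$. The usual Johnson–Lindenstrauss bound has $\epsilon^{-2}$ in place of $\epsilon^{-2/\alpha}$. The three convex problems have size polynomial in $k$ alone.

## 4 Arbitrary Linear Projections

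We now show that neither a different projection nor a nonlinear decoder gives a better rate. A *scheme* consists of a random $D\times k$ matrix $\mathbf R$, with any law independent of the data, and any estimator of $G$ from $(\mathbf R,\mathbf A\mathbf R,m)$. A scheme is *pairwise* if its estimate of $a_{ij}$ uses no margins except $m_i$ and $m_j$. It may still use all of $\mathbf R$ and $\mathbf A\mathbf R$.

The following lemma is established in Appendix D.

**Lemma 1.** *Let $D\ge64k$. There is a random $D\times8k$ matrix $T$, with $\|T\|_{\rm op}\le1$, having the following property. Fix any $x_1,\dots,x_n\in\mathbb R^{8k}$, known to the decoder, and let $u_l=Tx_l$. If a scheme estimates $a_{ij}$ using only the margins indexed by a fixed set $J$, then*

$$\mathrm E(\hat a_{ij}-a_{ij})^2\ge\frac ck\operatorname{dist}^2\big(x_i\odot x_j,\ \operatorname{span}\{x_lx_l^{\mathsf T}:l\in J\}\big).\tag{12}$$

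So the distances in (7) constrain all schemes. For example, let half the $x_l$ equal $e_1$ and half equal $e_2$. The data have rank two, yet the error is at least $c/k$. Hence Theorem 2 cannot hold without a condition such as (8).

Let $\lambda$ be a nonzero, nonincreasing, summable sequence of nonnegative numbers, with tail functions $\tau$ and $\tau_2$. Let $\mathcal G(\lambda)$ consist of the laws $N(0,\Lambda')$ on $\mathbb R^D$ with $\tau_{\Lambda'}(r)\le\tau(r)$ for all $r\ge0$. Let $\mathcal M$ be the infimum, over all schemes, of the largest MSE on $\mathcal G(\lambda)$. Define $\mathcal M_{\rm pair}$ likewise for pairwise schemes. Appendix E proves the following.

**Theorem 4.** *If $k\ge32$ and $n,D\ge64k$, then*

$$c\,\frac{\tau(1)}{\tau(0)}\cdot\frac{\tau(0)\,\tau(8k)+\tau_2(2n)}k\ \le\ \mathcal M\ \le\ C\Phi,\qquad\mathcal M_{\rm pair}\ge\frac{c\,\tau(1)^2}k.\tag{13}$$

*The upper bound is attained by $\hat G$. In particular, for $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and with constants depending on $\alpha$,*

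$$\mathcal M\asymp\frac1{k^\alpha}+\frac{\log^\alpha n}{k\,n^{\alpha-1}},\qquad\mathcal M_{\rm pair}\asymp\frac1k.$$

As a second example in the same range, let the top $d$ eigenvalues equal $(1-\eta)/d$ and let the rest sum to $\eta\le1/2$, where $2\le d\le k/8$. For $n\le d^2/4$, the minimax error is of order $1/k$. For $n\ge Cd^2$, it is at most $C(\eta+e^{-cn})/k$.

## 5 Some Related Work on Random Projections

The closest predecessor is [1]. Kang and Hooker [3] used the two margins of a pair as control variates, and Kang [4] added known inner products with further vectors. Wu et al. [5] rescaled projected vectors by their true norms. These methods improve the constant in the $1/k$ rate.

The joint Gaussian likelihood with known variances is studied in [6, 7] for nonsingular sample covariances, which here would require $k\ge n$. Using known norms to remove the linear ambiguity of a rank-three factorization goes back to Tomasi and Kanade [8]. We know of no earlier minimax rate for estimating a Gram matrix of unrestricted rank from projections and norms.

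Errors governed by a spectral tail are familiar when more access to the data is allowed. Randomized low-rank approximation uses a second pass or a second sketch that mixes the rows [9, 10]. Hutch++ [11] beats the Monte Carlo rate for traces by deflation with matrix-vector products. In our setting the only addition is one number per point, computed from that point alone. The worst-case lower bounds of [12, 13] assume neither spectral decay nor regularity, so they do not conflict with (11).

Several of our tools are borrowed:

- Learning control variates on a separate part of the sample appears in [14].
- The split into head and tail in Appendix A follows the pattern of [15].
- Appendix B combines the small-ball method [16] with a least squares argument in the style of [17].
- The lower bounds use the van Trees argument [18] and the dimension count of [19].

## 6 Conclusion

Used pair by pair, marginal norms improve a constant. Used together, on regular random data, they let an oblivious projection adapt to the spectrum. For Gaussian data with power-law spectra, the resulting rate is minimax optimal. We have not optimized the constants or the cost of the convex problem. For data outside condition (8), such as very sparse counts, Theorem 1 still applies, but the size of $V_L(G)$ remains to be understood.

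## A Proof of Theorem 1

We use standard facts about an $r\times s$ standard Gaussian matrix $Z$, where $s\ge16$ and $1\le r\le s/4$. Let $\sigma_-\le\sigma_+$ be the extreme eigenvalues of $ZZ^{\mathsf T}/s$. Each of the events

$$\sqrt{\sigma_-}<1-\sqrt{r/s}-t,\qquad\sqrt{\sigma_+}>1+\sqrt{r/s}+t\tag{14}$$

has probability at most $e^{-st^2/2}$ [20, Theorem II.13]. Also, $\Pr\big(\sigma_-^{-1/2}\ge est/(s-r+1)\big)\le t^{-(s-r+1)}$ for $t\ge1$ [9, Proposition 10.4]. Consequently,

$$\|\sigma_\pm-1\|_{L^4}\le C\sqrt{r/s},\qquad\|\sigma_-^{-1}\|_{L^4}\le C,\tag{15}$$

$$\Pr(\sigma_-<1/4)\le e^{-s/100}\quad\text{if }s\ge8r.\tag{16}$$

For a rule $\mathcal K$, put $\mathcal T(Y)=Y-\mathcal K(\operatorname{diag}Y)$. For a matrix $X$ with $n$ rows $x_l$, let $\Psi_X(H)=XHX^{\mathsf T}$ for symmetric $H$. Define

$$\rho(\mathcal K,X)=\|\mathcal T\Psi_X\|_{\rm HS},$$

the Hilbert–Schmidt norm. Then $V(\mathcal K,XX^{\mathsf T})=2\rho(\mathcal K,X)^2$. We need two deterministic properties.

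*Comparison.* If $XX^{\mathsf T}\preceq\gamma YY^{\mathsf T}$, then $X=\sqrt\gamma\,YQ$ for a contraction $Q$. Hence $\Psi_X=\gamma\Psi_Y\Psi_Q$, and

$$\rho(\mathcal K,X)\le\gamma\,\rho(\mathcal K,Y).\tag{17}$$

*Perturbation.* Let $X$ and $Y$ have the same size. For all rules satisfying (4),

$$|\rho(\mathcal K,X)-\rho(\mathcal K,Y)|\le\Delta(X,Y),\tag{18}$$

where

$$\Delta(X,Y)=\|X-Y\|(\|X\|+\|Y\|)+L\Big(\operatorname{tr}G\sum_l\frac{\|x_l-y_l\|^2(\|x_l\|+\|y_l\|)^2}{m_l}\Big)^{1/2}.$$

Indeed, the first term bounds $\|X\otimes X-Y\otimes Y\|$, and hence $\|\Psi_X-\Psi_Y\|_{\rm HS}$. By (4),

$$\|\mathcal K\operatorname{diag}(\Psi_X-\Psi_Y)\|_{\rm HS}^2\le L^2\operatorname{tr}G\sum_l\|x_lx_l^{\mathsf T}-y_ly_l^{\mathsf T}\|^2/m_l,$$

which is at most the square of the second term.

We may take $r$ to be an integer with $r\le D$. Let $U$ hold $r$ leading right singular vectors of $\mathbf A$. Put $\mathbf A_0=\mathbf AUU^{\mathsf T}$, $\mathbf B_0=\mathbf A_0\mathbf R_1/\sqrt{k_1}$, and

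$$\eta=(1+L)\big(\operatorname{tr}G\cdot\tau_G(r)\big)^{1/2}.$$

The rows of $\mathbf A_0$ are no longer than those of $\mathbf A$, and $\|\mathbf A-\mathbf A_0\|^2=\tau_G(r)$. So $\Delta:=\Delta(\mathbf A,\mathbf A_0)\le2\eta$.

For fixed $x,y$, the product $\|\mathbf R_1^{\mathsf T}x\|^2\|\mathbf R_1^{\mathsf T}y\|^2/k_1^2$ has $L^2$ norm at most $C\|x\|^2\|y\|^2$. The square of $\hat\Delta:=\Delta(\mathbf B_1,\mathbf B_0)$ is bounded by a nonnegative combination of such products. Minkowski's inequality gives $\|\hat\Delta\|_{L^4}\le C\eta$.

Let $\sigma_\pm$ belong to the $r\times k_1$ Gaussian matrix $U^{\mathsf T}\mathbf R_1$. Then

$$\sigma_-\mathbf A_0\mathbf A_0^{\mathsf T}\preceq\mathbf B_0\mathbf B_0^{\mathsf T}\preceq\sigma_+\mathbf A_0\mathbf A_0^{\mathsf T}.$$

Let $\mathcal K$ attain $V_L(G)$. By definition, $\rho(\hat{\mathcal K},\mathbf B_1)\le\rho(\mathcal K,\mathbf B_1)$. Together with (17) and (18), this gives

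$$\begin{aligned}\rho(\hat{\mathcal K},\mathbf A)&\le\Delta+\sigma_-^{-1}\rho(\hat{\mathcal K},\mathbf B_0)\\&\le\Delta+\sigma_-^{-1}\big(\rho(\mathcal K,\mathbf B_0)+2\hat\Delta\big)\\&\le\Delta+\frac{2\hat\Delta}{\sigma_-}+\frac{\sigma_+}{\sigma_-}\big(\rho(\mathcal K,\mathbf A)+\Delta\big).\end{aligned}$$

By (15) and Hölder's inequality, $\|\sigma_+/\sigma_-\|_{L^2}\le1+C\sqrt{r/k_1}$ and $\|\hat\Delta/\sigma_-\|_{L^2}\le C\eta$.

The rule $\hat{\mathcal K}$ is independent of $\mathbf R_2$. So, given $\mathbf R_1$, the estimator is unbiased with expected squared error $2\rho(\hat{\mathcal K},\mathbf A)^2/k_2$. Taking $L^2$ norms proves (6).

If $\operatorname{rank}G\le r$, then $\mathbf A_0=\mathbf A$ and $\mathbf B_0=\mathbf B_1$. In that case (18) is not needed, and $L=\infty$ is allowed. ∎

## B Proof of Theorem 2

Constants here depend on $\theta$. We work in an eigenbasis of the range of $\Lambda$. By (8), $\|u_{la}\|_{L^8}\le C\sqrt{\lambda_a}$ for every coordinate $u_{la}$ of $u_l$.

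Apply Theorem 1 conditionally on the data, with $r=\lfloor k/8\rfloor$. Since $\tau_G(r)\le\sum_l\sum_{a>r}u_{la}^2$,

$$\mathrm E\big[\operatorname{tr}G\cdot\tau_G(r)\big]\le Cn^2\tau(0)\tau(r).$$

It remains to show, for a suitable $L$, that

$$\mathrm E\,V_L(G)\le Cn^2\big[\tau_2(cn)+e^{-cn}\tau(0)^2\big].\tag{19}$$

Let $p=\lfloor c_0n\rfloor$ for a small $c_0\le1$. The zero rule has $V(0,G)\le2(\operatorname{tr}G)^2$, which settles the case $p=0$.

Otherwise, order the pairs $(a,b)$ by decreasing $\lambda_a\lambda_b$, breaking ties by increasing $a+b$. Let $\mathcal P$ be the first $p$ pairs, or all pairs if there are fewer. This set is closed under lowering either index, so all its indices are at most $p$. Let $\mathcal S$ be the span of the matrices $e_a\odot e_b$ with $(a,b)\in\mathcal P$. Then $\dim\mathcal S\le p$.

Let $Z$ have rows $z_l$, let $Z_p$ consist of its columns of index at most $p$, and put $J=\{l:m_l\le4\tau(0)/\theta\}$. With probability at least $1-Ce^{-cn}$, the following all hold:

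- **(a)** $\sum_{l\in J}(z_l^{\mathsf T}Hz_l)^2\ge\tfrac12\theta^3n\|H\|^2$ for all $H\in\mathcal S$.
- **(b)** $\|Z_p\|_{\rm op}^2\le Cn$.
- **(c)** $\operatorname{tr}G\ge n\tau(0)/2$.

For (a), consider the events $\{|z^{\mathsf T}Hz|\ge\theta,\ \|u\|^2\le4\tau(0)/\theta\}$ with $H\in\mathcal S$ and $\|H\|=1$. Each has probability at least $3\theta/4$, by (8) and Markov's inequality. Each is a fixed event intersected with a union of two halfspaces in the projection of $zz^{\mathsf T}$ onto $\mathcal S$. The class therefore has VC dimension at most $Cp$.

The expected largest deviation of empirical frequencies over such a class is at most $C\sqrt{p/n}$ [21, Theorem 8.3.23]. For small $c_0$, the bounded differences inequality shows that all frequencies are at least $\theta/2$ with probability at least $1-e^{-cn}$. This gives (a).

Statement (b) is the norm bound for matrices with independent isotropic sub-Gaussian rows and at most $n$ columns [21, Theorem 4.6.1]. Statement (c) is the lower tail bound for sums of independent nonnegative variables, since $\mathrm Em_l^2\le C\tau(0)^2$.

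On this event, define a rule by least squares:

$$H(e)=\arg\min_{H\in\mathcal S}\sum_{l\in J}(e_l-z_l^{\mathsf T}Hz_l)^2,\qquad\mathcal Ke=ZH(e)Z^{\mathsf T}.$$

The fitted values have squared norm at most $\sum_{l\in J}e_l^2$. So (a) and (b) give

$$\|\mathcal Ke\|^2\le Cn^2\|H(e)\|^2\le Cn\sum_{l\in J}e_l^2.\tag{20}$$

By the definition of $J$ and (c), this implies (4) for some $L=L(\theta)$.

Let $E_{ab}$, $a\le b$, be the orthonormal basis obtained by normalizing $e_a\odot e_b$. If $E_{ab}\in\mathcal S$, then $\mathbf AE_{ab}\mathbf A^{\mathsf T}=\sqrt{\lambda_a\lambda_b}\,ZE_{ab}Z^{\mathsf T}$. The rule recovers this matrix exactly from its diagonal, so $\mathcal T$ maps it to zero. Hence, by (20),

$$V(\mathcal K,G)\le C\sum_{E_{ab}\notin\mathcal S}\Big[\sum_{i,j}(u_i^{\mathsf T}E_{ab}u_j)^2+n\sum_l(u_l^{\mathsf T}E_{ab}u_l)^2\Big].$$

Each square has expectation at most $C\lambda_a\lambda_b$. The right side therefore has expectation at most $Cn^2\tau_2(p)$.

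Off the event we use the zero rule. By the Cauchy–Schwarz inequality, this contributes at most $Cn^2\tau(0)^2e^{-cn}$. This proves (19). ∎

## C Proof of Theorem 3

Put $Q=\mathbf R_1/\sqrt{k_1}$ and $W=\mathbf R_2\mathbf R_2^{\mathsf T}/k_2-I$. The error for points $u,u'$ is $u^{\mathsf T}Xu'$, where $X=W+QMQ^{\mathsf T}$. We first bound $\|X\|_\Lambda:=\|\Lambda^{1/2}X\Lambda^{1/2}\|$, by comparing $X$ with a matrix that does not depend on the sample.

Let $U$ hold $r=\min(D,\lfloor k/8\rfloor)$ leading eigenvectors of $\Lambda$. Define

$$P=Q(U^{\mathsf T}Q)^+U^{\mathsf T},\qquad X_*=W-PWP^{\mathsf T}.$$

Then $P^{\mathsf T}$ fixes the range of $U$. For a fixed $u$, let $t=u-UU^{\mathsf T}u$, so that $u-P^{\mathsf T}u=t-P^{\mathsf T}t$. We have $\|P^{\mathsf T}t\|^2\le\|Q^{\mathsf T}t\|^2/\sigma_-$, where $\sigma_-$ belongs to $U^{\mathsf T}\mathbf R_1$. By (15), $\mathrm E\|u-P^{\mathsf T}u\|^4\le C\|t\|^4$.

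Averaging first over $W$ gives, for any fixed $u$ and $u'$,

$$\mathrm E(u^{\mathsf T}X_*u')^2=\frac2{k_2}\mathrm E\|u\odot u'-P^{\mathsf T}u\odot P^{\mathsf T}u'\|^2\le\frac Ck\big(\|u\|^2\|t'\|^2+\|t\|^2\|u'\|^2\big).$$

Hence both $\mathrm E\|X_*\|_\Lambda^2$ and $n^{-2}\mathrm E\|\mathbf AX_*\mathbf A^{\mathsf T}\|^2$ are at most $C\Phi$.

Given $Q$, the rows of $\mathbf B_1$ are i.i.d. Gaussian in dimension at most $n/8$. By (16), the event

$$\mathcal E=\{\mathbf B_1^{\mathsf T}\mathbf B_1\succeq\tfrac n4Q^{\mathsf T}\Lambda Q\}$$

has probability at least $1-e^{-n/100}$. The difference $X-X_*$ has the form $QM'Q^{\mathsf T}$. So, on $\mathcal E$,

$$\|X-X_*\|_\Lambda\le\frac4n\|\mathbf A(X-X_*)\mathbf A^{\mathsf T}\|\le\frac4n\big(\|\hat G-G\|+\|\mathbf AX_*\mathbf A^{\mathsf T}\|\big).$$

Theorem 2 now gives $\mathrm E[\|X\|_\Lambda^2\mathbf 1_{\mathcal E}]\le C\Phi$. By Markov's inequality, $\|X\|_\Lambda^2\le C\Phi/\delta$ except with probability $\delta/2+e^{-n/100}$.

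Condition on $X$. For two further points, the error has the law of $\sum_js_jg_jg_j'$, where the $g_j,g_j'$ are independent standard normals and $\sum_js_j^2=\|X\|_\Lambda^2$. Its moment generating function is $\prod_j(1-\zeta^2s_j^2)^{-1/2}$, which is at most $2/\sqrt3$ at $\zeta=\pm1/(2\|X\|_\Lambda)$. So the absolute error exceeds $2y\|X\|_\Lambda$ with probability at most $3e^{-y}$. Take $y=\log(3N^2/\delta)$ and sum over pairs. ∎

## D Proof of Lemma 1

Put $d=8k$ and $D_0=64k$, and work in a fixed $D_0$-dimensional subspace of $\mathbb R^D$. Let $\mathrm E_0$ denote expectation for a standard Gaussian $D_0\times d$ matrix $\Gamma$. Define

$$\varphi=\min\big\{1,\ (4-\|\Gamma^{\mathsf T}\Gamma\|_{\rm op}/D_0)_+\big\}.$$

By (14), $\mathrm E_0\varphi^2\ge1/2$. Give $\Gamma$ the Gaussian law reweighted by $\varphi^2/\mathrm E_0\varphi^2$, and put $T=\Gamma/(2\sqrt{D_0})$. Then $\|T\|_{\rm op}\le1$.

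Condition on $\mathbf R$ and on any randomness of the decoder. The law of $\Gamma$ is invariant under left rotations. We may therefore assume that the projections depend only on the first $k$ rows $\Gamma_1$ of $\Gamma$, and we reveal $\Gamma_1$ to the decoder.

Let $\Gamma_2$ consist of the other $f=63k$ rows, and put $Y=\Gamma_2^{\mathsf T}\Gamma_2$. Under $\mathrm E_0$, the matrix $Y$ is independent of $\Gamma_1$ and has the Wishart density

$$p(Y)\propto(\det Y)^{(f-d-1)/2}e^{-\operatorname{tr}Y/2}.$$

Up to known terms, $4D_0a_{ij}$ equals $\langle x_i\odot x_j,Y\rangle$, and $4D_0m_l$ equals $\langle x_lx_l^{\mathsf T},Y\rangle$.

Let $H$ be the component of $x_i\odot x_j$ orthogonal to the span in (12). We may assume $H\neq0$. Along each line $Y+sH$, the decoder's input is constant. So $\xi=4D_0(a_{ij}-\hat a_{ij})$ has derivative $\|H\|^2$ along the line.

On each such line, $p\varphi^2$ is Lipschitz and compactly supported. Assuming the risk is finite, integration by parts gives

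$$\|H\|^2\,\mathrm E_0\varphi^2=-\mathrm E_0\big[\xi\varphi\,(\varphi\,\partial_H\log p+2\,\partial_H\varphi)\big].\tag{21}$$

Here $|\partial_H\varphi|\le\|H\|/D_0$. The density $p$ vanishes to order greater than two at the boundary of the positive definite cone. Therefore, using (15),

$$\mathrm E_0(\partial_H\log p)^2=-\mathrm E_0\,\partial_H^2\log p=\frac{f-d-1}2\,\mathrm E_0\operatorname{tr}(Y^{-1}HY^{-1}H)\le\frac Ck\|H\|^2.$$

The Cauchy–Schwarz inequality in (21) yields $\mathrm E_0[\varphi^2\xi^2]\ge ck\|H\|^2$. Dividing by $16D_0^2\,\mathrm E_0\varphi^2$ proves (12). ∎

## E Proof of Theorem 4

**The upper bound.** By Theorem 2, it suffices to check that $\tau_{\Lambda'\otimes\Lambda'}\le\tau_2$ on $\mathcal G(\lambda)$. As in Appendix B, the $p$ largest products $\lambda_a\lambda_b$ can be indexed by a set $\{(a,b):b\le b_a\}$ with $b_a$ nonincreasing. If $\lambda'_a$ are the eigenvalues of $\Lambda'$, then

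$$\tau_{\Lambda'\otimes\Lambda'}(p)\le\sum_a\lambda_a'\,\tau(b_a)\le\sum_a\lambda_a\,\tau(b_a)=\tau_2(p).$$

The second inequality follows from summation by parts, because $\tau(b_a)$ is nonnegative and nondecreasing in $a$.

For the lower bounds, put $d=8k$. We use two priors on $\mathcal G(\lambda)$.

**The first prior.** Let $\kappa=\tau(d)/d$ and $\mu=\min\{\lambda_1,\tau(1)\}$. On a fixed $d$-dimensional subspace, let

$$\Lambda'=O\operatorname{diag}(\mu,\lambda_2,\dots,\lambda_d)O^{\mathsf T}+\kappa I,$$

where $O$ is a uniformly random orthogonal matrix. Then $N(0,\Lambda')\in\mathcal G(\lambda)$. The trace of $\Lambda'$ is $t=\mu+\tau(1)$, and $\|\Lambda'\|_{\rm op}=\mu+\kappa\le t/2+t/8$.

Write $u_1=x+\sqrt\kappa\,g$, with $x\sim N(0,\Lambda'-\kappa I)$ and $g$ an independent standard Gaussian in $\mathbb R^d$. Let

$$F=\{y\in\mathbb R^d:\mathbf R^{\mathsf T}y=0,\ x^{\mathsf T}y=0\},$$

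with orthogonal projector $P_F$. Reveal $O$, $x$, $g-P_Fg$, $\|P_Fg\|$ and all other points. Together with $\mathbf R$, these determine the decoder's input.

Conditionally on this information, $P_Fg$ is symmetric about zero. So every estimate of $a_{12}$ has mean square error at least

$$\kappa\,\mathrm E(u_2^{\mathsf T}P_Fg)^2=\kappa\,\mathrm E\operatorname{tr}(P_F\Lambda').$$

The complement of $F$ consists of a subspace of dimension at most $k$ that is independent of $O$, and at most one further direction. Hence

$$\mathrm E\operatorname{tr}(P_F\Lambda')\ge t-\frac kd\,t-\|\Lambda'\|_{\rm op}\ge\frac t4.$$

The same argument applies to every off-diagonal entry, so

$$\mathcal M\ge c\,\tau(1)\tau(d)/k.\tag{22}$$

**The second prior.** Let $\Lambda_d=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Draw independent $x_l\sim N(0,\Lambda_d)$, and put $u_l=Tx_l$ with an independent $T$ from Lemma 1. Since $T$ is a contraction, the points are, given $T$, i.i.d. from a law in $\mathcal G(\lambda)$.

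Let $X$ have rows $x_l$. For symmetric $H$,

$$\sum_{i,j}\langle x_i\odot x_j,H\rangle^2=\|XHX^{\mathsf T}\|^2.$$

Thus the sum over $i,j$ of the squared distances in (12) is the trace of this quadratic form on a subspace of codimension at most $n$. That trace is at least the sum of the form's eigenvalues after the $n$ largest are removed.

By (16), $X^{\mathsf T}X\succeq n\Lambda_d/4$ with probability at least $1/2$. The form then dominates one with eigenvalues $n^2\lambda_a\lambda_b/16$, for $a\le b\le d$. Passing from unordered to ordered pairs gives

$$\mathcal M\ge c\,\tau_{\Lambda_d\otimes\Lambda_d}(2n)/k.\tag{23}$$

Since $\tau_2(2n)\le\tau_{\Lambda_d\otimes\Lambda_d}(2n)+2\tau(0)\tau(d)$, inequalities (22) and (23) give the lower bound on $\mathcal M$ in (13).

**Pairwise schemes.** Use the second prior with $J=\{i,j\}$ and $i\ne j$. Put $q=\|x_i\|^2\|x_j\|^2$, $a=x_i^{\mathsf T}x_j$ and $s=\operatorname{tr}\Lambda_d$. The squared distance in (12) is $(q-a^2)^2/(2(q+a^2))$, which is at least $(q-a^2)^2/(4q)$. By the Cauchy–Schwarz inequality, its expectation is at least

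$$\frac{(s^2-\operatorname{tr}\Lambda_d^2)^2}{4s^2}\ge\frac{(s-\lambda_1)^2}4=\frac{(\tau(1)-\tau(d))^2}4.$$

If $\tau(d)\le\tau(1)/2$, this gives $\mathcal M_{\rm pair}\ge c\tau(1)^2/k$. Otherwise (22) gives the same bound.

Finally, the power-law rates follow from (13) and (10), with the margin-free estimator supplying $\mathcal M_{\rm pair}\le C\tau(0)^2/k$. ∎
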